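# NECESSARY AND SUFFICIENT CONDITIONS FOR THE PASSAGE FROM LOCAL TO GLOBAL θ-MONOTONICITY ON CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** László proved that a locally central θ-monotone operator with convex domain is θ-monotone whenever θ is subadditive along segments. We replace this sufficient condition by necessary and sufficient ones. For an arbitrary symmetric θ on a convex subset of a Banach space, we give a dual formula for the best global modulus implied by the local hypothesis. Our main result concerns open convex domains in spaces that carry a strongly monotone operator on a ball. We assume that locally $|\theta(x,y)|\le L\|x-y\|$ and that the domain carries at least one locally central θ-monotone operator. The best modulus is then additive along segments, and it is the line integral of a relaxed derivative of θ. If θ is also regular, the passage from local to global holds exactly when θ does not exceed the line integral of its upper directional derivative. The assumption on the space is necessary for this last criterion.

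*2020 Mathematics Subject Classification*: 47H05, 26A48, 46B20.

*Key words and phrases*: θ-monotone operator, Local monotonicity, Strongly monotone operator, Integral representation.

## 1. INTRODUCTION

On a convex set, the monotonicity of an operator can be checked locally. This principle has been refined in several directions. Kassay, Pintea and László [8, 9] allowed small exceptional sets for continuous and hemicontinuous operators. László and Viorel [12] treated pseudomonotonicity and strict quasimonotonicity on dense sets. Khanh, Khoa, Martínez-Legaz and Mordukhovich [10] localized in the graph rather than in the domain. In each of these works the monotonicity notion is fixed. We ask instead for which notions the principle holds.

Let $X\ne\{0\}$ be a real Banach space, let $D\subseteq X$ be nonempty and convex, and let $\theta:D\times D\to\mathbb R$ be symmetric. Following László [11], an operator $T:X\to2^{X^*}$ with domain $D$ is called *θ-monotone* if

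$$\langle u-v,x-y\rangle\ge\theta(x,y)\|x-y\|\quad\text{for all }u\in Tx,\ v\in Ty \tag{1}$$

holds for all $x,y\in D$. It is *locally θ-monotone* if (1) holds for all $x,y$ in some relative neighborhood of each point. It is *locally central θ-monotone* if, for each $y\in D$, (1) holds for all $x\in D$ near $y$. Minty-Browder, strong and relaxed monotonicity correspond to $\theta(x,y)=C\|x-y\|$ with $C=0$, $C>0$ and $C<0$, respectively.

The function θ has the *(m) property* if $\theta(x,y)\le\theta(x,z)+\theta(z,y)$ whenever $z$ lies in the open segment $(x,y)$. The result that we improve is [11, Theorem 4.5]: *under the (m) property, every locally central θ-monotone operator with domain $D$ is θ-monotone.* We give its conclusion a name.

**Definition 1.1.** The function θ has the *(LG) property* on $D$ if every locally central θ-monotone operator with domain $D$ is θ-monotone.

We characterize (LG) for all θ, $D$ and $X$ by a dual formula. Our main result, Theorem 4.3, is more precise under the following hypotheses:

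- $X$ carries a strongly monotone operator on a ball;
- $D$ is open, and θ is locally bounded in absolute value by a multiple of $\|x-y\|$;
- some locally central θ-monotone operator with domain $D$ exists.

The first and third are automatic in finite dimensions. Under these hypotheses, (LG) holds if and only if

$$\theta(a,b)\le\int_0^1\bar d\theta\big(a+\lambda(b-a);\,b-a\big)\,d\lambda\quad\text{for all distinct }a,b\in D.$$

Here $\bar d\theta(x;\cdot)$ depends only on the values of θ near $(x,x)$. For regular θ (Definition 4.1) it is the upper directional derivative of $\theta(x,\cdot)$ at $x$. Under the same hypotheses we obtain a converse of László's theorem: (LG) forces θ to have a majorant with the (m) property that defines the same local class of operators.

The difficulty lies in necessity. An operator that violates (1) on a segment must be constructed on all of $D$. This can be impossible, both for a Lipschitz θ in the plane (Example 6.2) and for a regular θ in $\ell^p$ with $p>2$ (Theorem 5.1).

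Several tools come from elsewhere. Theorem 2.1 adapts the classical construction of Perron major functions from Henstock sums (see [6]). Theorem 2.2 is a version of the duality between monotone displacements and webs under tension, used by Bouchitté, Mattei, Milton and Seppecher [3]. The scheme of localizing, gluing and differentiating is borrowed from integral representation in the calculus of variations [4]. For globally approximately monotone functions of one variable, optimal error functions were studied by Goswami and Páles [7].

Section 2 deals with arbitrary θ. Section 3 contains the gluing constructions, and Section 4 the main theorem. In Section 5 we show that the assumption on the space is necessary. Section 6 gives applications and examples, and Section 7 records what remains open.

## 2. THE BEST GLOBAL MODULUS

This section characterizes (LG) without any further assumption on θ, first on all convex subsets of $D$ at once and then on $D$ itself.

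For $U\subseteq D$, let $\mathcal L(U)$ be the set of single-valued locally central θ-monotone operators $T:U\to X^*$. For $x\neq y$ put

$$T[x,y]=\frac{\langle Ty-Tx,y-x\rangle}{\|y-x\|}.$$

Then $T[x,y]=T[x,z]+T[z,y]$ for $z\in(x,y)$. The *best global modulus* is

$$\Theta_D(a,b)=\inf\{T[a,b]:T\in\mathcal L(D)\}\in[-\infty,+\infty]\qquad(a\ne b).$$

A multivalued operator has a selection through any $u\in Ta$ and $v\in Tb$, and selections inherit the local property. Hence (LG) holds on $D$ if and only if $\theta\le\Theta_D$ off the diagonal. From now on it suffices to consider single-valued operators.

A *gauge* is a function $\delta:D\to(0,\infty)$. A pair of distinct points is *δ-fine* if $\|x-y\|<\max\{\delta(x),\delta(y)\}$. Thus $T\in\mathcal L(D)$ if and only if, for some gauge δ,

$$T[x,y]\ge\theta(x,y)\quad\text{for all δ-fine pairs}. \tag{2}$$

A subdivision $a=x_0,x_1,\dots,x_n=b$ of $[a,b]$, listed in order, is δ-fine if its consecutive pairs are. Such subdivisions always exist: take a δ-fine tagged partition, given by Cousin's lemma [6], and cut it at its tags. Define

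$$\theta^*(a,b)=\inf_\delta\ \sup\Big\{\sum_{i=1}^n\theta(x_{i-1},x_i):(x_i)\text{ is a δ-fine subdivision of }[a,b]\Big\}.$$

The (m) property implies $\theta\le\theta^*$, so the following theorem contains [11, Theorem 4.5].

**Theorem 2.1.** *For distinct $a,b\in D$ one has $\Theta_D(a,b)\ge\Theta_{[a,b]}(a,b)=\theta^*(a,b)$. Consequently, θ has (LG) on every nonempty convex subset of $D$ if and only if $\theta\le\theta^*$ off the diagonal.*

*Proof.* The first inequality follows by restriction. Summing (2) along δ-fine subdivisions gives $\Theta_{[a,b]}(a,b)\ge\theta^*(a,b)$.

Conversely, fix δ for which the supremum above is finite. Put $g(a)=0$, and let $g(x)$ be the corresponding supremum for $[a,x]$. It is finite because $[x,b]$ has a δ-fine subdivision. If $x$ precedes $y$ and the pair is δ-fine, then $g(y)\ge g(x)+\theta(x,y)$. Choose $e^*\in X^*$ with $\langle e^*,b-a\rangle=\|b-a\|$. The operator $Tx=g(x)e^*$ belongs to $\mathcal L([a,b])$, and $T[a,b]=g(b)$. Take the infimum over δ. ■

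On a fixed domain, subdivisions have to be replaced by webs. A *δ-fine web* $N$ is a finite, possibly empty, family of δ-fine pairs $(x_i,y_i)$ in $D$ with weights $\mu_i\ge0$. Let $B_{x,y}:D\to X$ take the value $(y-x)/\|y-x\|$ at $y$, the opposite value at $x$, and $0$ elsewhere. Put

$$\theta(N)=\sum_i\mu_i\theta(x_i,y_i),\qquad B_N=\sum_i\mu_iB_{x_i,y_i}.$$

**Theorem 2.2.** *For distinct $a,b\in D$,*

$$\Theta_D(a,b)=\inf_\delta\ \sup_{N\ \delta\text{-fine}}\Big(\theta(N)-\sum_{z\in D}\frac{\|B_N(z)-B_{a,b}(z)\|}{\delta(z)}\Big). \tag{3}$$

*Hence (LG) holds on $D$ if and only if $\theta(a,b)$ never exceeds the right-hand side.*

*Proof.* Let $c_\delta$ be the supremum in (3). Let $\mathcal K_\delta$ be the set of maps $T:D\to X^*$ with $\|Tz\|\le1/\delta(z)$ for all $z$. This set is convex, and compact in the product of the weak* topologies. The function

$$\Phi(T,N)=T[a,b]+\sum_i\mu_i\big(\theta(x_i,y_i)-T[x_i,y_i]\big)=\theta(N)-\sum_z\langle Tz,B_N(z)-B_{a,b}(z)\rangle$$

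is affine and continuous in $T$, and affine in the weights. Its minimum over $\mathcal K_\delta$ is the bracket in (3).

Given $T\in\mathcal L(D)$, choose δ so small that (2) holds and $T\in\mathcal K_\delta$. Then $\Phi(T,N)\le T[a,b]$ for all δ-fine $N$, so $c_\delta\le T[a,b]$.

Conversely, suppose that $c_\delta<\infty$. By the minimax theorem [5], the minimum over the compact convex set $\mathcal K_\delta$ and the supremum over the convex cone of weights can be interchanged. So some $T\in\mathcal K_\delta$ satisfies $\Phi(T,N)\le c_\delta$ for all δ-fine $N$. The empty web gives $T[a,b]\le c_\delta$. A single pair with weight tending to infinity gives (2). Therefore $\Theta_D(a,b)\le c_\delta$. ■

## 3. GLUING LOCALLY θ-MONOTONE OPERATORS

Here we show how to extend and join locally central θ-monotone operators while changing their increment along a given segment arbitrarily little.

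**Definition 3.1.** The space $X$ has the *(S) property* if there is a strongly monotone operator from some open ball of $X$ into $X^*$. The function θ is *of linear order* if every point of $D$ has a neighborhood in which $|\theta(x,y)|\le L\|x-y\|$ for some constant $L$.

We shall use Rockafellar's theorem [13] that a monotone operator on a Banach space is locally bounded at the interior points of its domain. First we make the operator in (S) global.

**Lemma 3.2.** *If $X$ has (S), there are $S:X\to X^*$ and $K_0>0$ such that $\|Sx\|\le K_0\|x\|$ and $\langle Sx-Sy,x-y\rangle\ge\|x-y\|^2$ for all $x,y\in X$.*

*Proof.* By local boundedness, translation and scaling, there is an operator $S_0$ on the closed unit ball that is strongly monotone with constant $1$ and bounded by some $K\ge1$. For each unit vector $u$ choose a unit functional $ju$ with $\langle ju,u\rangle=1$, and put

$$Wu=S_0u+(K-\langle S_0u,u\rangle)\,ju.$$

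Then $\langle Wu,u\rangle=K$ and $\|Wu\|\le3K$. For unit vectors $u,v$ we have $\langle ju,u-v\rangle\ge0$, and hence $\langle Wu-Wv,u-v\rangle\ge\|u-v\|^2$. For $\lambda,\mu\ge0$ it follows that

$$\langle\lambda Wu-\mu Wv,\lambda u-\mu v\rangle=K(\lambda-\mu)^2+\lambda\mu\langle Wu-Wv,u-v\rangle\ge\tfrac12\|\lambda u-\mu v\|^2,$$

because $\|\lambda u-\mu v\|\le|\lambda-\mu|+\min\{\lambda,\mu\}\|u-v\|$. Take $S(\lambda u)=2\lambda Wu$. ■

**Remark 3.3.** Finite-dimensional spaces and Hilbert spaces have (S). So does $L^p$ for $1<p\le2$, since the square of its norm is strongly convex [1].

The spaces $\ell^p$ with $p>2$ do not have (S). Indeed, let $x=\sum_{i\le n}\xi_ie_i$ with independent random signs $\xi_i$. Comparing $x$ with the vector obtained by changing its $i$-th sign gives $\mathbb E\langle Sx,\xi_ie_i\rangle\ge1$. Hence $n\le\mathbb E\langle Sx,x\rangle\le K_0n^{2/p}$, which fails for large $n$.

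Our standing hypothesis will be:

**(H)** *$X$ has (S), $D$ is open and convex, θ is of linear order, and $\mathcal L(D)\neq\emptyset$.*

If $\mathcal L(D)=\emptyset$, then (LG) holds vacuously. The following proposition often excludes this case.

**Proposition 3.4.** *Let $X$ have (S), let $D$ be open and convex, and let θ be of linear order. If $\dim X<\infty$, or if one constant $L$ serves at all points, then there is a locally θ-monotone operator with domain $D$.*

*Proof.* In the second case take $LS$. In the first, fix a Euclidean norm $|\cdot|$ and exhaust $D$ by compact convex sets $C_j\subset\operatorname{int}C_{j+1}$, $j\ge1$.

For $z\in D\setminus C_j$, choose a closed Euclidean ball, with center $q$ and radius $R$, that contains $C_j$ but not $z$. The convex $C^1$ function $(|x-q|^2-R^2)_+^2$ vanishes on $C_j$ and is strongly convex near $z$. A large multiple of it therefore has a θ-monotone gradient near $z$.

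By compactness, a finite sum $f_j$ of such multiples has a θ-monotone gradient near each point of $C_{j+2}\setminus\operatorname{int}C_{j+1}$. The sum $f=c|x|^2+\sum_jf_j$ is locally finite on $D$. For large $c$, the gradient $\nabla f$ is θ-monotone near the points of $C_2$ as well. ■

**Notation.** Given a unit vector $e$, fix $e^*\in X^*$ with $\|e^*\|=\langle e^*,e\rangle=1$, and put

$$s(x)=\langle e^*,x\rangle,\qquad Qx=x-s(x)e,\qquad Px=Q^*S(Qx).$$

For a pair $x,x'$ we write $x'-x=te+v$, where $t=s(x'-x)$ and $v=Q(x'-x)$. Then

$$\langle Px,e\rangle=0,\qquad\langle Px'-Px,x'-x\rangle\ge\|v\|^2,\qquad\|x'-x\|^2\le2(t^2+\|v\|^2). \tag{4}$$

When a segment $[a,b]$ is given, we translate so that $a=0$ and $b=\ell e$ with $\ell>0$. We then put

$$p(x)=\operatorname{dist}(s(x),[0,\ell])+\|Qx\|.$$

The function $p$ is convex and $3$-Lipschitz, and $\operatorname{dist}(x,[a,b])\le p(x)$. The *tubes* $\{p<r\}$ thus form a base of convex neighborhoods of $[a,b]$. By compactness, one constant $L$ in Definition 3.1 serves at all points of some tube.

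For the rest of this section we assume (H) and fix an open set $U$ with $[a,b]\subset U\subseteq D$.

**Lemma 3.5.** *Let $T\in\mathcal L(U)$. On some tube $V$, the operator $T$ is bounded and satisfies $T[x,y]\ge-L\|x-y\|$. Moreover, the function $\langle T\cdot,e\rangle:U\to\mathbb R$ is continuous at all but countably many points of $(a,b)$.*

*Proof.* The inequality follows from Theorem 2.1 applied to the function $-L\|x-y\|$. Thus $T+LS$ is monotone on a tube, and Rockafellar's theorem shows that $T$ is bounded on a smaller tube.

Let $\alpha>0$ and $x\pm\alpha e\in V$. Apply the inequality to the pairs $z,\ x\pm\alpha e$ and let $z\to x$. Since $T$ is bounded, we obtain

$$\langle T(x-\alpha e),e\rangle-L\alpha\le\liminf_{z\to x}\langle Tz,e\rangle\le\limsup_{z\to x}\langle Tz,e\rangle\le\langle T(x+\alpha e),e\rangle+L\alpha. \tag{5}$$

The function $\sigma\mapsto\langle T(\sigma e),e\rangle+L\sigma$ is nondecreasing, so it is continuous outside a countable set. At each of its continuity points, let $\alpha\downarrow0$ in (5). ■

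We can now prove that only an arbitrarily thin neighborhood of the segment affects the best modulus.

**Proposition 3.6.** *Every $T_1\in\mathcal L(U)$ satisfies $T_1[a,b]\ge\Theta_D(a,b)$.*

*Proof.* Fix $T_0\in\mathcal L(D)$ and $\varepsilon>0$. Choose $r,M>0$ such that $\{p<5r\}\subseteq U$ and $\|T_1x-T_0x\|\le M$ on this tube. Put $\chi=\min\{1,(4-p/r)_+\}$. Let $W=\chi T_1+(1-\chi)T_0$ on the tube, and $W=T_0$ elsewhere in $D$. Within the tube,

$$\begin{aligned}Wx'-Wx={}&\chi(x')(T_1x'-T_1x)+(1-\chi(x'))(T_0x'-T_0x)\\&+(\chi(x')-\chi(x))(T_1x-T_0x).\end{aligned} \tag{6}$$

So, at any pair in the tube where $T_0$ and $T_1$ satisfy (1), the operator $W$ satisfies (1) with a defect of at most $C\|x'-x\|^2$, where $C=3M/r$.

We remove the defect with a monotone operator that is almost constant on $[a,b]$. For $\tau\ge0$ put

$$\beta(\sigma,\tau)=\min\Big\{1,\frac{\operatorname{dist}(\sigma,[0,\ell])+\tau}{r}\Big\},\qquad\psi(\xi,\tau)=\int_0^\xi\big(2\varepsilon+2C\beta(\sigma,\tau)\big)\,d\sigma.$$

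Since $\beta=1$ for $\sigma\notin[-r,\ell+r]$, the function $\psi(\xi,\cdot)$ is Lipschitz with constant $C_1=2C(\ell+2r)/r$, for every $\xi$. Define

$$Rx=\psi(s(x),\|Qx\|)\,e^*+\Big(2C+\frac{C_1^2}{4\varepsilon}\Big)Px.$$

Let $\beta_0$ be the minimum of $\beta(\sigma,\|Qx\|)$ for σ between $s(x)$ and $s(x')$. By (4),

$$\begin{aligned}\langle Rx'-Rx,x'-x\rangle&\ge(2\varepsilon+2C\beta_0)t^2-C_1|t|\|v\|+\Big(2C+\frac{C_1^2}{4\varepsilon}\Big)\|v\|^2\\&\ge2C(\beta_0t^2+\|v\|^2).\end{aligned}$$

Thus $R$ is monotone on $X$. If $p(x)\ge2r$ and $\|x'-x\|\le r$, then $\beta_0=1$, and the last expression is at least $C\|x'-x\|^2$.

Near a point where $p<3r$ or $p>4r$, the operator $W$ equals $T_1$ or $T_0$. Near every other point, $R$ compensates for the defect. Hence $W+R\in\mathcal L(D)$. Finally, $(W+R)[a,b]=T_1[a,b]+2\varepsilon\ell$, and ε is arbitrary. ■

The second construction joins operators across hyperplanes transversal to the segment.

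**Proposition 3.7.** *Let $a=c_0,\dots,c_n=b$ be a subdivision of $[a,b]$, and let $T_1,\dots,T_n\in\mathcal L(U)$. Suppose that $\langle T_i\cdot,e\rangle$ and $\langle T_{i+1}\cdot,e\rangle$ are continuous at $c_i$ for $0<i<n$. Then*

$$\Theta_D(a,b)\le\sum_{i=1}^nT_i[c_{i-1},c_i].$$

*Proof.* After adding constant functionals, we may assume that $T_ic_i=T_{i+1}c_i$ for $0<i<n$. Given $\varepsilon>0$, choose $\rho,M>0$ such that:

- the intervals $I_i=[s(c_i)-\rho,s(c_i)+\rho]$, $0<i<n$, are disjoint and lie in $(0,\ell)$;
- the tube $V=\{p<\rho\}$ lies in $U$, and $\|T_{i+1}x-T_ix\|\le M$ on $V$;
- $|\langle T_{i+1}x-T_ix,e\rangle|\le\varepsilon$ whenever $x\in V$ and $\|x-c_i\|<3\rho$.

Let $\chi_i:\mathbb R\to[0,1]$ be continuous, equal to $0$ to the left of $I_i$, affine on $I_i$, and equal to $1$ to its right. On $V$ put

$$Wx=T_1x+\sum_{i=1}^{n-1}\chi_i(s(x))(T_{i+1}x-T_ix).$$

Let $z\in V$. If $s(z)$ lies in no $I_i$, then $W$ equals one of the $T_j$ near $z$. If $s(z)\in I_i$, then $\|z-c_i\|<2\rho$, and near $z$ the operator $W$ interpolates between $T_i$ and $T_{i+1}$.

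In the latter case write $\Delta=\chi_i(s(x'))-\chi_i(s(x))$, so that $t\Delta\ge0$ and $|\Delta|\le|t|/(2\rho)$. By (6), at a pair near $z$ where $T_i$ and $T_{i+1}$ satisfy (1), the defect of $W$ is at most

$$|\Delta|(\varepsilon|t|+M\|v\|)\le\varepsilon t\Delta+\varepsilon t^2+K\|v\|^2,\qquad K=\frac{M^2}{16\rho^2\varepsilon}.$$

This is compensated by the monotone operator

$$Rx=\varepsilon\Big(s(x)+\sum_i\chi_i(s(x))\Big)e^*+KPx.$$

Therefore $W+R\in\mathcal L(V)$. Proposition 3.6 gives

$$\Theta_D(a,b)\le(W+R)[a,b]=\sum_iT_i[c_{i-1},c_i]+\varepsilon(\ell+n-1).\qquad■$$

## 4. THE INTEGRAL CRITERION

We now identify the best modulus as a line integral. Three derivatives of θ on the diagonal are involved.

**Definition 4.1.** Let $D$ be open and let θ be of linear order. For $x\in D$ and $h\ne0$ put

$$d^+\theta(x;h)=\limsup_{t\downarrow0}\frac{\theta(x,x+th)}t,\qquad d^\circ\theta(x;h)=\limsup_{z\to x,\ k\to h,\ t\downarrow0}\frac{\theta(z,z+tk)}t.$$

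By analogy with Clarke regularity, we call θ *regular* if $d^+\theta=d^\circ\theta$. The *relaxed derivative* of θ is

$$\bar d\theta(x;h)=\inf\Big\{\limsup_{t\downarrow0}\frac{T[x,x+th]}t:\ U\subseteq D\text{ open},\ x\in U,\ T\in\mathcal L(U)\Big\}.$$

**Proposition 4.2.** *Under (H), $d^+\theta\le\bar d\theta\le d^\circ\theta$.*

*Proof.* The first inequality follows from (2). For the second we may assume, by homogeneity, that $h=e$ is a unit vector. Let $c>d^\circ\theta(x;e)$ and $\varepsilon>0$. There are $\rho,L>0$ and an open ball $U\subseteq D$ about $x$ such that, for distinct $z,z'\in U$ with $z'-z=te+v$,

$$|\theta(z,z')|\le L\|z'-z\|,\qquad\text{and}\qquad\theta(z,z')\le ct\ \text{ if }\|v\|\le\rho t.$$

Put $Tz=(c+\varepsilon)s(z)e^*+KPz$. We claim that $T$ is θ-monotone on $U$ for large $K$. By symmetry it suffices to consider $t\ge0$. If $\|v\|\le\rho t$, then $t\le\|z'-z\|\le t+\|v\|$ gives

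$$\theta(z,z')\|z'-z\|\le ct^2+|c|t\|v\|\le(c+\varepsilon)t^2+\frac{c^2}{4\varepsilon}\|v\|^2.$$

If $\|v\|>\rho t$, then

$$\theta(z,z')\|z'-z\|-(c+\varepsilon)t^2\le\big(L(1+\rho^{-1})^2+|c|\rho^{-2}\big)\|v\|^2.$$

The claim follows from (4). Since $T[x,x+te]=(c+\varepsilon)t$, we get $\bar d\theta(x;e)\le c+\varepsilon$. ■

The following theorem is the main result of the paper.

**Theorem 4.3.** *Assume (H). For distinct $a,b\in D$ write $h=b-a$ and $x_\lambda=a+\lambda h$.*

(a) *$\Theta_D$ is finite, and $\Theta_D(a,b)=\Theta_D(a,c)+\Theta_D(c,b)$ for every $c\in(a,b)$.*

(b) *One has*

$$\Theta_D(a,b)=\int_0^1\bar d\theta(x_\lambda;h)\,d\lambda.$$

*Hence θ has (LG) on $D$ if and only if $\theta(a,b)$ never exceeds this integral.*

(c) *If θ is regular, then $\bar d\theta=d^+\theta$, and θ has (LG) on $D$ if and only if*

$$\theta(a,b)\le\int_0^1d^+\theta\big(a+\lambda(b-a);\,b-a\big)\,d\lambda\quad\text{for all distinct }a,b\in D. \tag{7}$$

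*Proof.* (a) Let $V$ be a tube about $[a,b]$ on which the constant $L$ serves. By (4), the operator $Ax=2L(s(x)e^*+Px)$ belongs to $\mathcal L(V)$. The function $\langle Ax,e\rangle=2Ls(x)$ is continuous. Lemma 3.5 and Proposition 3.6 give

$$-L\|x-y\|\le\Theta_D(x,y)\le2L\|x-y\|\quad\text{for distinct }x,y\in[a,b]. \tag{8}$$

Taking infima in $T[a,b]=T[a,c]+T[c,b]$ gives $\Theta_D(a,b)\ge\Theta_D(a,c)+\Theta_D(c,b)$.

For the reverse inequality, let $T_1,T_3\in\mathcal L(D)$. By Lemma 3.5 there are points $c_1\in(a,c)$ and $c_2\in(c,b)$, arbitrarily close to $c$, at which $\langle T_1\cdot,e\rangle$ and $\langle T_3\cdot,e\rangle$, respectively, are continuous. Apply Proposition 3.7 to $T_1,A,T_3$, and then use Lemma 3.5:

$$\begin{aligned}\Theta_D(a,b)&\le T_1[a,c_1]+2L\|c_2-c_1\|+T_3[c_2,b]\\&\le T_1[a,c]+T_3[c,b]+3L\|c_2-c_1\|.\end{aligned}$$

Let $c_1,c_2\to c$, and take the infimum over $T_1$ and $T_3$.

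(b) Put $G(0)=0$ and $G(\lambda)=\Theta_D(a,x_\lambda)$. By (a), $G(\mu)-G(\lambda)=\Theta_D(x_\lambda,x_\mu)$ for $\lambda<\mu$. By (8), $G$ is Lipschitz. It suffices to show that $G'(\lambda)=\bar d\theta(x_\lambda;h)$ almost everywhere.

Suppose that $G'(\lambda)$ exists, and let $T\in\mathcal L(U)$ for an open neighborhood $U$ of $x_\lambda$. Proposition 3.6 gives $T[x_\lambda,x_{\lambda+t}]\ge G(\lambda+t)-G(\lambda)$ for small $t>0$. Thus $\bar d\theta(x_\lambda;h)\ge G'(\lambda)$.

Next choose $T_n\in\mathcal L(D)$ with $T_n[a,b]\le\Theta_D(a,b)+2^{-n}$. Put $g_n(0)=0$ and $g_n(\lambda)=T_n[a,x_\lambda]-G(\lambda)$. Each $g_n$ is nondecreasing, so $g_n'\ge0$ and $\int_0^1g_n'\le2^{-n}$. It follows that $g_n'\to0$ almost everywhere. Testing the definition of $\bar d\theta$ with $T_n$, we find that almost everywhere

$$\bar d\theta(x_\lambda;h)\le G'(\lambda)+g_n'(\lambda)\longrightarrow G'(\lambda).$$

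(c) Combine (b) with Proposition 4.2. ■

Part (a) yields the announced converse of László's theorem.

**Corollary 4.4.** *Assume (H). Then θ has (LG) on $D$ if and only if there is a symmetric $\theta'\ge\theta$ with the (m) property such that the locally central θ-monotone and the locally central θ′-monotone operators with domain $D$ coincide. In that case θ′ can be chosen to satisfy (m) with equality.*

*Proof.* Sufficiency follows from [11, Theorem 4.5]. If (LG) holds, take $\theta'=\Theta_D$, extended by $0$ on the diagonal. Then $\theta'\ge\theta$, and every locally central θ-monotone operator with domain $D$ is θ′-monotone. So the two classes coincide, and Theorem 4.3(a) gives (m) with equality. ■

**Remark 4.5.** The estimates in Propositions 3.6 and 3.7 hold at every pair near a given point where the operators being glued satisfy (1). The operators $A$ and those constructed in Proposition 4.2 are locally θ-monotone. Hence the proofs remain valid if $\mathcal L$ is defined by local θ-monotonicity throughout. In particular, suppose that (H) holds, that θ is regular, and that some locally θ-monotone operator with domain $D$ exists. Then (7) is also necessary and sufficient for all *locally θ-monotone* operators with domain $D$ to be θ-monotone.

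## 5. THE ROLE OF THE UNDERLYING SPACE

In this section we show that the necessity of (7) characterizes the spaces with (S).

**Theorem 5.1.** *Let $D$ be a nonempty open convex subset of $X$. The following are equivalent.*

(a) *$X$ has (S).*

(b) *Every regular θ of linear order that has (LG) on $D$, and for which $\mathcal L(D)\ne\emptyset$, satisfies (7).*

*Proof.* Theorem 4.3 shows that (a) implies (b). Suppose that $X$ does not have (S). Fix a unit vector $e$, take $e^*,s,Q$ as before, and let $Y=\ker e^*$. Define

$$\omega(h)=\min\{|s(h)|,\ \|Qh\|+s(h)^2\},\qquad\theta(x,y)=\frac{\omega(y-x)^2}{\|y-x\|},\qquad\theta(x,x)=0.$$

The function ω is Lipschitz, and $0\le\omega(h)\le\|h\|$. Hence θ is a Lipschitz function of $y-x$, so it is of linear order and regular. The operator $x\mapsto s(x)e^*$ is θ-monotone. Since $\theta(x,x+te)=t^3$ for $0<t\le1$, we have $d^+\theta(x;e)=0$, and (7) fails. We prove that (LG) nevertheless holds.

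Let $T\in\mathcal L(D)$. Since $\theta\ge0$, the operator $T$ is monotone, and therefore locally bounded. Suppose that (1) fails at $a,b$, and put $h=b-a$. Then

$$0\le\gamma:=\langle Tb-Ta,h\rangle<m:=s(h)^2.$$

We shall construct a strongly monotone operator on a ball of $Y$ by averaging $T$ in the direction $h$.

Choose $\eta\in C_c^\infty(0,1)$ with $0\le\eta\le1$ and $\kappa:=m\int\eta-\gamma>0$. Choose $\alpha>0$ with $\operatorname{supp}\eta\subseteq[2\alpha,1-2\alpha]$, and put $\Lambda=|s(h)|+\|Qh\|>0$. There is $M$ such that, for all small $r>0$, the values

$$T(\sigma,y):=T(a+\sigma h+y),\qquad\sigma\in[0,1],\quad y\in Y,\quad\|y\|<r,$$

are defined and bounded by $M$. We take $r<\alpha\Lambda/2$.

To avoid questions of measurability, integrals below are Banach integrals [2]. That is, we use a positive, translation invariant linear extension of the Riemann integral to all bounded functions with bounded support. Define $Fy\in Y^*$ by

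$$\langle Fy,k\rangle=\int\eta(\sigma)\langle T(\sigma,y),k\rangle\,d\sigma\qquad(k\in Y).$$

Let $y,y'\in Y$ be distinct and of norm less than $r$. Put $k=y'-y$ and $t=\|k\|/\Lambda<\alpha$. The two vectors $w=k\pm th$ satisfy $\|Qw\|\ge t|s(h)|=|s(w)|$. On segments parallel to $w$ we therefore have $\theta(z,z')=s(z'-z)^2/\|z'-z\|$, which is additive. Theorem 2.1 gives

$$\langle T(\sigma\pm t,y')-T(\sigma,y),\ k\pm th\rangle\ge mt^2\qquad(\sigma\in\operatorname{supp}\eta).$$

Write $g(\sigma)=\langle T(\sigma,y'),h\rangle$ and average the two inequalities:

$$\tfrac12\langle T(\sigma+t,y')+T(\sigma-t,y'),k\rangle-\langle T(\sigma,y),k\rangle+\tfrac t2\big(g(\sigma+t)-g(\sigma-t)\big)\ge mt^2. \tag{9}$$

Multiply (9) by $\eta(\sigma)$ and integrate. By translation invariance, the first term contributes

$$\int\frac{\eta(\sigma-t)+\eta(\sigma+t)}2\langle T(\sigma,y'),k\rangle\,d\sigma\le\langle Fy',k\rangle+Mr\|\eta''\|_\infty t^2.$$

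The function $g$ is nondecreasing and $0\le\eta\le1$, so the third term contributes at most $t^2(g(1-\alpha)-g(\alpha))$. Monotonicity also gives

$$\langle Tb-T(1-\alpha,y'),\alpha h-y'\rangle\ge0,\qquad\langle T(\alpha,y')-Ta,\alpha h+y'\rangle\ge0.$$

Hence $g(1-\alpha)-g(\alpha)\le\gamma+4Mr/\alpha$. Altogether, for sufficiently small $r$,

$$\langle Fy'-Fy,y'-y\rangle\ge t^2\Big(\kappa-\frac{4Mr}\alpha-Mr\|\eta''\|_\infty\Big)\ge\frac{\kappa}{2\Lambda^2}\|y'-y\|^2.$$

Consequently $x\mapsto s(x)e^*+F(Qx)\circ Q$ is strongly monotone on the open set $\{\|Qx\|<r\}$. This contradicts the failure of (S). ■

## 6. APPLICATIONS AND EXAMPLES

We first apply the criterion to a large class of regular functions.

**Example 6.1.** Let $D$ be open and convex, and let $\theta(x,y)=w(x,y)\varphi(y-x)$. Here $w$ is continuous and symmetric, while φ is even, Lipschitz near $0$, and vanishes at $0$. Then θ is of linear order. It is also regular, because $(\theta(z,z+tk)-\theta(x,x+th))/t\to0$ as $z\to x$, $k\to h$ and $t\downarrow0$.

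Take $\varphi=\|\cdot\|$. Suppose that $\dim X<\infty$, or that $X$ has (S) and $w$ is bounded. By Proposition 3.4 and Theorem 4.3, (LG) holds if and only if

$$w(a,b)\le\int_0^1w(x_\lambda,x_\lambda)\,d\lambda\quad\text{for all distinct }a,b\in D.$$

For instance, $w(x,y)=-\|x-y\|\sin^2(\pi/\|x-y\|)$, with $w(x,x)=0$, gives (LG). Yet (m) fails on every nondegenerate segment, as one sees by splitting a subsegment of length $1/n$ into two pieces of irrational length.

On the other hand, the function in [11, Example 4.14] corresponds to $w(x,y)=-|x_1+y_1-1|/2$ on $\mathbb R^2$. It does not have (LG), since the criterion fails for $a=(0,0)$ and $b=(1,0)$.

The second example shows that, without regularity, no test carried out on individual segments as in Theorem 2.1 or (7) is necessary for (LG).

**Example 6.2.** *On the Euclidean plane there is a Lipschitz function θ, with $0<\theta(x,y)\le\|x-y\|$ for $x\ne y$, such that $\theta^*=0$ and $\Theta_{\mathbb R^2}(x,y)=\|x-y\|$. Thus (LG) holds on the plane, although it fails on every nondegenerate segment and (7) fails at every pair.*

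Let $(a_j,b_j)_{j\ge1}$ list every pair of distinct rational points infinitely often. Let $\Gamma_j$ be a circle through $a_j$ and $b_j$ of radius $R_j\ge\max\{j,\|a_j-b_j\|\}$. Put $d_j=\operatorname{dist}(\cdot,\Gamma_j)$ and $\rho_j=4^{-j}/R_j$. Define $\theta=\sup_{j\ge0}\theta_j$, where

$$\theta_0(x,y)=\min\{\|x-y\|,\|x-y\|^2\},\qquad\theta_j(x,y)=\big(\min\{\|x-y\|,\rho_j\}-d_j(x)-d_j(y)\big)_+.$$

The functions $\theta_j$ are uniformly Lipschitz, and the stated bounds on θ hold.

Consider a subdivision of $[a,b]$ with mesh at most μ, and put $\tau_j=\min\{\mu,\rho_j\}$. A consecutive pair contributes to the sum for $\theta_j$ only if both of its points lie in the annulus $\{d_j\le\tau_j\}$. A line meets this annulus in at most two intervals, of total length at most $4\sqrt{R_j\tau_j}$. At most one consecutive pair joins the two intervals. Therefore

$$\sum_i\theta(x_{i-1},x_i)\le\mu\|b-a\|+\sum_{j\ge1}\big(4\sqrt{R_j\tau_j}+\tau_j\big).$$

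The right-hand side tends to $0$ with μ, by dominated convergence. Hence $\theta^*=0$.

For any $T\in\mathcal L([a,b])$, the function $\lambda\mapsto T[a,x_\lambda]$ is nondecreasing, and its derivative dominates $d^+\theta(x_\lambda;b-a)$ almost everywhere. So the integral in (7) is at most $\theta^*(a,b)=0$.

Now let $T\in\mathcal L(\mathbb R^2)$. It is monotone, hence bounded on bounded sets. Fix distinct rational points $a,b$, and let $M$ bound $T$ on the disc with diameter $[a,b]$. Take $j$ with $(a_j,b_j)=(a,b)$, and let $\alpha_j$ be the angle of the shorter arc of $\Gamma_j$ from $a$ to $b$.

Cousin's lemma along this arc gives consecutive points $a=x_0,\dots,x_n=b$ with

$$T[x_{i-1},x_i]\ge\theta_j(x_{i-1},x_i)=\|x_i-x_{i-1}\|.$$

Let $e_i$ be the unit direction of $x_i-x_{i-1}$. Summation by parts gives

$$\|b-a\|\le\langle Tb,e_n\rangle-\langle Ta,e_1\rangle-\sum_{i=1}^{n-1}\langle Tx_i,e_{i+1}-e_i\rangle\le T[a,b]+3M\alpha_j.$$

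Along the admissible indices $\alpha_j\to0$, so $T[a,b]\ge\|b-a\|$.

For arbitrary $a\ne b$, let $e$ be the unit direction of $b-a$, and approximate $a+\alpha e$ and $b-\alpha e$ by rational points. Inequality (5) holds with $L=0$, because $T$ is monotone. It gives $T[a,b]\ge\|b-a\|-2\alpha$ for all small $\alpha>0$. Thus $\Theta_{\mathbb R^2}(a,b)\ge\|b-a\|$, and the identity operator gives equality.

## 7. FINAL REMARKS AND COMMENTS

Theorems 2.1 and 2.2 hold for every symmetric θ in every Banach space. The integral representation has been proved only under (H). Outside that setting, our characterization on a fixed domain is the less explicit formula (3).

Theorem 5.1 and Example 6.2 show that neither (S) nor regularity can be omitted from Theorem 4.3(c). We do not know whether parts (a) and (b) remain true without (S). It would also be interesting to compute the best modulus explicitly for regular θ in $\ell^p$ with $p>2$.
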